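# How Strong Must a Dense Cover-Free Family Be to Decode Quickly? A Threshold Near s log s under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden hypergraph with $s$ edges of size at most $r$ is determined by its answers on any dense cover-free family (DCFF) of strength $w\ge s$. Abasi (MFCS 2018) decodes an arbitrary DCFF by trying about $n^r$ candidate edges, and turns to specially structured queries to avoid this cost. For fixed $r$ and large $s$, we determine up to a factor $O(\log\log s)$ the strength at which every DCFF of nearly optimal density can be decoded quickly, assuming the randomized Strong Exponential Time Hypothesis (SETH).

If $w\ge rs\ln s$, a deterministic error-tolerant algorithm decodes every such family $A$ in time $O(n|A|^2)$. This part is unconditional. If $s\le w\le cs\ln s/\ln\ln s$, then under SETH no decoder for all families of density $w^{-r-\xi}$ runs in time $n^{r-\epsilon}\mathrm{poly}(|A|)$. Here $r\ge2$ and $\epsilon,\xi\in(0,1)$ are arbitrary constants, and $c>0$ depends on them. For $r\ge3$, time $n^{r-1-\epsilon}\mathrm{poly}(|A|)$ is impossible in this range even at $1-\xi$ times the asymptotically optimal density. Both lower bounds hold for a hidden matching with no incorrect answers.

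**Keywords and phrases** Hidden Hypergraph, Monotone DNF, Dense Cover-Free Family, Group Testing, Fine-Grained Complexity

## 1 Introduction

In group testing for complexes, introduced by Torney [16], there are $n$ items and at most $s$ unknown sets, each of at most $r$ items. A test on a group of items is positive when the group contains one of these sets. Equivalently, we learn a hidden hypergraph from edge-detecting queries, or an $s$-term $r$-MDNF (a monotone DNF with at most $s$ terms of size at most $r$) from membership queries. We use the language of DNF, and all queries are non-adaptive.

The standard query set is a cover-free family. Such a family has *strength* $w$ if, for any $r$ variables and any $w$ other variables, some query sets the former to 1 and the latter to 0. Stinson and Wei [15] studied families with several such queries. Abasi [2] asked for an $\alpha$-fraction of them and called the result an $(n,(w,r),\alpha)$-*dense cover-free family* (DCFF). When $w\ge s$, a DCFF determines the target whenever less than an $\alpha/2$-fraction of the answers is incorrect.

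Finding the target is a separate matter. The decoder of Gao et al. [7], and its error-tolerant version [2, Lemma 13], inspect every set of at most $r$ variables. These decoders are *generic*: they work for every family with the given parameters, however it was constructed. The faster algorithms of Abasi, Bshouty and Mazzawi [3], of Abasi [2], and of Bui et al. [5] are not generic. They rely on queries formed as bitwise products of two families.

A learner who wants a fast generic decoder can ask for more density, or for more strength than the $s$ that identification requires. We show that even nearly optimal density does not suffice, while extra strength does. The strength needed is about $s\log s$. Table 1 lists the bounds. There
$$\alpha^*(w,r)=\frac{r^rw^w}{(w+r)^{w+r}}$$
is the largest possible density as $n\to\infty$.

**Table 1** Generic decoding of an $s$-term $r$-MDNF from an $(n,(w,r),\alpha)$-DCFF $A$. The lower bounds assume SETH and fixed parameters. The constants $C,c>0$ depend only on $r$ and $\epsilon$.

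| Result | Range | Density | Time |
|---|---|---|---|
| [2, Lemma 13] | $w\ge s$ | any | $O(rn^r\lvert A\rvert)$ |
| Theorem 7 | $w\ge ks$ | $\alpha\ge2(e/s)^ke^{-w/s}$ | $O(n^k\lvert A\rvert^2)$ |
| Theorem 11 | $r\ge2$, $w\ge s\ge2r$ | $\alpha\le w^{-r}(2w/s)^{-Cw/s}$ | not $n^{r-\epsilon}\mathrm{poly}(\lvert A\rvert)$ |
| Theorem 17 | $r\ge3$, $s$ large, $s\le w\le \frac{cs\ln s}{\ln\ln s}$ | $\alpha\le(1-\xi)\alpha^*(w,r)$ | not $n^{r-1-\epsilon}\mathrm{poly}(\lvert A\rvert)$ |

We know of no published result on how the cost of generic decoding depends on strength and density. Our lower bounds concern generic decoders only. They do not restrict a learner that designs its queries together with its decoder.

Section 2 contains definitions and known tools. Section 3 gives the decoder. Section 4 prepares short tests for pieces of a satisfying assignment, and Section 5 uses them to construct hard families. Section 6 raises their density and derives the threshold, Theorem 18.

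### 1.1 The threshold for constant r

Fix $r\ge2$ and consider density $w^{-r-\xi}$, which is close to the optimum $\alpha^*=\Theta(w^{-r})$. Under SETH, the exponent of $n$ in generic decoding stays at least $r-\epsilon$ up to strength $cs\ln s/\ln\ln s$. It falls to 1 by strength $rs\ln s$.

For $r\ge3$ this also measures the price of a fast generic decoder. At any density up to $(1-\xi)\alpha^*(w,r)$, time $n^{r-1-\epsilon}\mathrm{poly}(|A|)$ requires strength $s(\log s)^{1-o(1)}$. The density, and with it the guaranteed error tolerance, is then smaller than $\alpha^*(s,r)$ by a factor $(\log s)^{r-o(1)}$. Our decoder is linear in $n$ and loses a factor $O((\log s)^r)$.

We do not close the $\log\log s$ gap. We also do not know whether the exponent $r-1$ in Theorem 17 can be raised to $r$.

### 1.2 Overview of the proofs

The decoder repeatedly picks the variable that occurs in the most remaining positive queries, and branches on whether it belongs to the term being sought. The greedy set cover analysis [10] shows that the positive queries are used up quickly. Density shows that they cannot be used up before the term is found.

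For the lower bound we split the unique satisfying assignment of a CNF into shares, any $r$ of which determine it. This is polynomial information dispersal [12]. The variables are the possible values of the shares, and each term consists of $r$ correct values. We must produce a dense family together with its answers, without knowing the target. To certify answers we use the disjointness protocol of Karthik, Laekhanukit and Manurangsi [11], which builds on [1, 4, 13].

The main difficulty is in the positive queries. Each unknown term must be satisfied, while any $w$ other variables are 0, with probability about $w^{-r}$. This calls for sparse queries, but a sparse query is hard to certify as positive. We therefore make one small block, the *helper*, dense. Either the helper satisfies a term, or a hash of the satisfying assignment lies in a known set of $\Theta(s)$ values. These values are then distributed among the other terms, which stay sparse.

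A typical helper contains only $O(w/s)$ of the variables that must be 0. This is why the loss in density depends on $w/s$ alone.

## 2 Definitions and Preliminary Results

### 2.1 Monotone DNF and Dense Cover-Free Families

We identify a term with its set of variables. Every monotone DNF is assumed reduced, so no term contains another. An assignment *covers* a pair $(R,S)$ of disjoint sets of variables if it is 1 on $R$ and 0 on $S$. Families of assignments may contain repetitions. We write $d=w+r$ and assume $n\ge d$ and $\alpha>0$.

▶ **Definition 1** ([2]). A nonempty family $A$ of assignments in $\{0,1\}^n$ is an $(n,(w,r),\alpha)$-DCFF if every disjoint pair $(R,S)$ with $|R|=r$ and $|S|=w$ is covered by at least $\alpha|A|$ members. A distribution on assignments has *density at least* $\beta$ if it covers every such pair with probability at least $\beta$.

The same bounds then hold when $|R|\le r$ and $|S|\le w$, since the sets can be extended. Looking at $d$ fixed variables shows that $|A|\ge\binom dr$. The next two facts are standard.

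▶ **Lemma 2.** *Every $(n,(w,r),\alpha)$-DCFF has $\alpha\le\alpha^*(w,r)\,n^d/(n(n-1)\cdots(n-d+1))$.*

**Proof.** Consider ordered tuples of $d$ distinct variables. An assignment with $i$ ones is 1 on the first $r$ entries and 0 on the rest for at most $i^r(n-i)^w\le\alpha^*n^d$ tuples. Average over the tuples. ◀

▶ **Lemma 3.** *Let $0<\xi<1$. With probability at least $1-n^{-d}$, a list of $\lceil4d\ln n/(\xi^2\beta)\rceil$ independent samples from a distribution of density at least $\beta$ is an $(n,(w,r),(1-\xi)\beta)$-DCFF.*

**Proof.** By the Chernoff bound, each of the at most $n^d$ pairs fails with probability at most $n^{-2d}$. ◀

Independent bits of mean $r/d$ have density $\alpha^*(w,r)$. Hence $\alpha^*$ is the optimal density as $n\to\infty$. Note that
$$e^{-r}(r/d)^r\le\alpha^*(w,r)\le(r/w)^r.\tag{1}$$

### 2.2 Generic Decoders

▶ **Definition 4.** A *generic $(s,w,r,\alpha)$-decoder* receives an arbitrary $(n,(w,r),\alpha)$-DCFF $A$ as an explicit list, together with the answers $(f(a))_{a\in A}$ of an arbitrary $s$-term $r$-MDNF $f$. It outputs $f$.

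A decoder for $\alpha$ also works for every larger density. A lower bound for $\alpha$ therefore holds for every smaller density.

In our lower bounds $s,w,r,\alpha$ are constants, and the decoder and its running time may depend on them arbitrarily. The decoder may be randomized, with success probability $2/3$.

### 2.3 Satisfiability and Multiplicative Codes

SETH denotes the following hypothesis: for every $\delta>0$ there is $\kappa$ such that no bounded-error randomized algorithm solves $\kappa$-SAT on $m$ variables in time $O(2^{(1-\delta)m})$.

▶ **Lemma 5** ([6, 9]). *Assume SETH. For every $\delta>0$ there are $\kappa,\Delta\ge1$ such that no bounded-error randomized algorithm decides, in time $O(2^{(1-\delta)m})$, the satisfiability of $\kappa$-CNFs with $m$ variables, at most $\Delta m$ clauses and at most one satisfying assignment.*

Indeed, [6] shows that SETH carries over to formulas with at most one satisfying assignment. The sparsification lemma [9] writes such a formula as a disjunction of $2^{\delta'm}$ sparse formulas on the same variables, for any $\delta'>0$. Each of these again has at most one satisfying assignment.

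▶ **Lemma 6** ([8, 14]). *Fix $r\ge2$ and a prime $p>4r$. For $L\ge p^2$ one can construct, in time $\mathrm{poly}(L)$, linear codes $\mathcal C,\mathcal C'$ of a common length over $\mathbb F_{p^2}$ such that:*

1. *$\dim\mathcal C\ge L$ and $\dim\mathcal C'\le9r^2L$;*
2. *$\mathcal C'$ has relative distance at least $1/2$;*
3. *the coordinatewise product of any $r$ words of $\mathcal C$ lies in $\mathcal C'$.*

**Proof.** Level $i$ of the Garcia–Stichtenoth tower [8] has genus at most $p^i$, a distinguished rational place, and at least $\nu=(p-1)p^i$ other rational places. Generator matrices of its one-point codes of length $\nu$ can be computed in polynomial time [14].

Take the least $i$ with $\nu\ge4rL$, so that $p^i\le8rL$. Let $\mathcal C$ and $\mathcal C'$ be the one-point codes of degrees $L+p^i$ and $r(L+p^i)$. This gives property 3. Since $r(L+p^i)\le\nu/4+r\nu/(p-1)\le\nu/2$, property 2 holds and evaluation is injective. Riemann's inequality gives $\dim\mathcal C\ge L$. Finally, $\dim\mathcal C'\le r(L+p^i)+1\le9r^2L$. ◀

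## 3 Decoding a Strong DCFF

▶ **Theorem 7.** *Let $k\ge1$ be an integer, let $w\ge ks$, and let $\alpha\ge2(e/s)^ke^{-w/s}$. There is a deterministic generic $(s,w,r,\alpha)$-decoder that runs in time $O(n^k|A|^2)$. It remains correct whenever fewer than $\alpha|A|/2$ answers are incorrect.*

The decoder collects candidate terms by calling Search$(\emptyset,\emptyset)$, given in Figure 1.

> **Search**$(Q,T)$
>
> 1. Record $Q$ as a candidate. Let $Y$ be the members of $A$ that cover $(Q,T)$ and have answer 1.
> 2. If $|Q|=r$ or $|T|=w$, return.
> 3. If this call was made by enlarging $T$, and $|T|=w-is$ for some $1\le i<k$, call Search$(Q\cup\{x\},T)$ for every $x\notin Q\cup T$, and return.
> 4. Choose $x\notin Q\cup T$ that is 1 in the most members of $Y$. Call Search$(Q\cup\{x\},T)$ and Search$(Q,T\cup\{x\})$.

**Figure 1** Collecting candidate terms.

▶ **Lemma 8.** *Under the hypotheses of Theorem 7, every term of $f$ is recorded.*

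**Proof.** Let $N=|A|$. Let $N_0$ and $N_1$ count the incorrect answers equal to 0 and to 1, so $N_0+N_1<\alpha N/2$. Suppose that a term $M$ is never recorded. Then there is a path of calls, from the root to a call with $|T|=w$, along which $Q\subsetneq M$ and $T\cap M=\emptyset$.

At each call, let $\mu$ be the largest number of members of $Y$ in which a single variable outside $Q\cup T$ is 1. Neither $|Y|$ nor $\mu$ increases along the path. Each enlargement of $T$ removes exactly $\mu$ members from $Y$.

No term is contained in $Q$, so we can choose a variable outside $Q$ from each term. Every $a\in Y$ with $f(a)=1$ is 1 on a chosen variable, and that variable is not in $T$. Thus $\mu\ge(|Y|-N_1)/s$. When $|T|$ reaches $w-ks$, it follows that
$$|Y|\le N_1+(1-1/s)^{w-ks}N\le N_1+e^{k-w/s}N.$$

Divide the remaining enlargements of $T$ into $k$ phases of $s$ enlargements each. If a phase starts with $|Y|\le v$, it ends with $\mu\le v/s$, because $\mu$ does not increase. After each of the first $k-1$ phases, Step 3 adds a variable to $Q$, which leaves $|Y|\le v/s$. Hence the last call has
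$$\mu\le s^{-k}\left(N_1+e^{k-w/s}N\right)\le N_1+\alpha N/2.$$

On the other hand, at least $\alpha N$ members cover $(M,T)$, and at least $\alpha N-N_0$ of them have answer 1. Any variable of $M\setminus Q$ therefore shows that $\mu\ge\alpha N-N_0$. The two bounds contradict $N_0+N_1<\alpha N/2$. ◀

**Proof of Theorem 7.** Keep a candidate $Q$ if fewer than $\alpha|A|/2$ members are 1 on $Q$ and have answer 0. A candidate that contains a term is kept. If $Q$ contains no term, some set $S$ of at most $s$ variables outside $Q$ meets every term. At least $\alpha|A|$ members cover $(Q,S)$ and $f$ is 0 on them, so $Q$ is discarded. By Lemma 8, the minimal kept candidates are exactly the terms of $f$.

A call is determined by the order in which $Q$ and $T$ were enlarged and by at most $k-1$ variables chosen in Step 3. The possible orders are the nodes of a binary tree with $\binom dr\le|A|$ leaves. So there are at most $2n^{k-1}|A|$ calls.

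Each call, including the check of its candidate, takes time $O(n|A|)$. To find the minimal kept candidates, process them in order of size and compare each with the at most $s$ terms already found. This fits in the same time bound. ◀

## 4 Short Tests for the Shares of an Assignment

Fix $r\ge2$, $\delta>0$, $\kappa$ and $\Delta$. Let $\varphi$ be a formula as in Lemma 5, with $m$ large.

Choose distinct primes $b_1,b_2>r$. Let $E$ be the field with $2^{b_1b_2}$ elements. For $\tau\in\{1,2\}$, let $F_\tau$ be its subfield with $2^{b_\tau}$ elements. Choose $P_\tau\subseteq F_\tau\setminus\{0,1\}$ of size $r^2$ and arrange it as an $r\times r$ grid. The rows of the grid are called *lines*. A *transversal* of $P_\tau$ consists of one element from each line.

The sets $P_1,P_2$ are disjoint, and we call the elements of $P=P_1\cup P_2$ *positions*. Since $b_1$ and $b_2$ are distinct primes,
$$\text{every }j\in P_{3-\tau}\text{ has degree }b_{3-\tau}>r\text{ over }F_\tau.\tag{2}$$

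After adding $O(1)$ variables fixed by unit clauses, we may assume $m=rb_1b_2\ell$. We identify assignments to $\varphi$ with polynomials of degree less than $r$ whose coefficients lie in $E^\ell$.

A *share* is a pair $(j,y)\in P\times E^\ell$. It is *true* if $\varphi$ has a satisfying assignment $x^*$ and $y=x^*(j)$. A *tuple* is a set of $r$ shares at distinct positions, and it is *true* if all its shares are true. Other shares and tuples are *false*. Every tuple determines an assignment by interpolation. As $x^*$ is unique, this assignment satisfies $\varphi$ exactly when the tuple is true.

▶ **Definition 9.** A *test* over an alphabet $\Sigma$ gives each share $(j,y)$ a label $\lambda(j,y)\in\{j\}\times\Sigma$. It also declares certain sets of $r$ labels at distinct positions *accepted*. A tuple is accepted if its set of labels is accepted.

A *verifier* is a list of tests. It is *correct* if $\varphi$ is satisfiable, every true tuple is accepted by all the tests, and every false tuple is accepted by at most half of them.

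The next lemma combines the usual encoding of satisfiability as orthogonality [17] with the protocol of [11, 13].

▶ **Lemma 10.** *There is an alphabet $\Sigma$, depending only on $r,\delta,\kappa,\Delta$, with the following property. In time $2^{\delta m}\mathrm{poly}(m)$ one can list descriptions of $O(2^{\delta m})$ verifiers over $\Sigma$, one of which is correct if $\varphi$ is satisfiable. From a description one can sample a test, compute a label and decide acceptance in time $\mathrm{poly}(m)$.*

**Proof.** Fix a set $J$ of $r$ positions. Interpolation acts separately on the $\ell$ coordinates of $E^\ell$. So the value of a clause on the assignment determined by $(y_j)_{j\in J}$ depends on at most $\kappa$ coordinates of each $y_j$.

A *violation* consists of a clause and a choice of these coordinates, for all $j\in J$, that falsifies it. There are at most $D=\Delta m|E|^{\kappa r}$ violations. Let $v_j^J(y)$ be the binary vector that marks the violations whose $j$-th part agrees with $y$. The tuple is true exactly when the coordinatewise product of the vectors $v_j^J(y_j)$ is zero.

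Take a prime $p>4r$, let $L=\lceil D/(p-1)\rceil$, and apply Lemma 6. Let $I$ be a set of $L$ coordinates onto which $\mathcal C$ projects surjectively. Pad $v_j^J(y)$ with zeros and cut it into $p-1$ pieces of length $L$. Using a fixed linear encoder, let $c^J_{j,i}(y)\in\mathcal C$ equal the $i$-th piece on $I$. Define
$$\Phi_J\big((y_j)_{j\in J}\big)=\sum_{i=1}^{p-1}\prod_{j\in J}c^J_{j,i}(y_j)\in\mathcal C'.$$
Each entry of this word on $I$ is a sum of $p-1$ zeros and ones in characteristic $p$. Hence the word vanishes on $I$ exactly when the tuple is true.

A verifier is described by one word $\pi_J\in\mathcal C'$ vanishing on $I$ for each $J$. It has one test for each coordinate $z$ of the code. In that test, the label of $(j,y)$ lists the symbols $c^J_{j,i}(y)[z]$ for all $i$ and all $J\ni j$. The labels of a tuple on $J$ determine $\Phi_J[z]$, and they are accepted if this value is $\pi_J[z]$.

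If $\varphi$ is satisfiable, let each $\pi_J$ be the value of $\Phi_J$ on the true tuple. A false tuple gives a different word of $\mathcal C'$, so it is accepted by at most half of the tests. This verifier is correct.

The number of verifiers is at most $p^{18r^2L\binom{2r^2}{r}}$. Its logarithm is $O(m\log p/p)+O(\log p)$, with constants independent of $p$. A large enough constant $p$ makes the number $O(2^{\delta m})$. ◀

A *$t$-fold test* consists of $t$ independent uniformly chosen tests of a verifier. Its labels lie in $\Lambda_t=P\times\Sigma^t$, and it accepts when all $t$ tests accept. For a correct verifier:

- **(T1)** A true tuple is always accepted.
- **(T2)** A fixed false tuple is accepted with probability at most $2^{-t}$.
- **(T3)** A fixed false share receives the label of the true share at its position with probability at most $2^{-t}$.

For (T3), complete the false share to a tuple with $r-1$ true shares. If the two labels agree, this false tuple is accepted by (T1). Now apply (T2).

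## 5 A Strong DCFF That Is Hard to Decode

▶ **Theorem 11.** *Assume SETH. For every $r\ge2$ and $0<\epsilon<1$ there is $C\ge1$ such that the following holds for all $w\ge s\ge2r$. For*
$$\alpha=w^{-r}(2w/s)^{-Cw/s},$$
*no generic $(s,w,r,\alpha)$-decoder runs in time $n^{r-\epsilon}\mathrm{poly}(|A|)$. This holds even if the terms are promised to be pairwise disjoint and of size exactly $r$.*

We keep the notation of Section 4. In the probability estimates below, hidden constants depend only on $r,\delta,\kappa,\Delta$.

Let $g=\lfloor s/(2r)\rfloor\ge s/(4r)$. The variables are the triples $(\gamma,j,y)$, where $\gamma\in[g]$ and $(j,y)$ is a share. Thus
$$n=2gr^2\,2^{m/r}.$$
A variable inherits its position, its label and its being true or false from its share. It has *type* $\tau$ if $j\in P_\tau$.

A *block* consists of the variables with a given $\gamma$ and a given type. A *slot* consists of the variables with a given $\gamma$ whose positions lie on a given line. Each type has $g$ blocks and $gr$ slots.

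If $\varphi$ is satisfiable, every slot contains exactly $r$ true variables. They form the *term of the slot*. The target $f$ is the disjunction of these $2gr\le s$ disjoint terms.

We give two random procedures, each of which uses a verifier to output an assignment and a claimed answer. To *abort* means to output the all-zero assignment with answer 0.

### 5.1 Negative Queries

> **Negative**
>
> 1. Choose a test $\lambda$ and a map $\chi:[g]\to\{0,1\}$ uniformly. The *tag* of $(\gamma,j,y)$ is $(\chi(\gamma),\lambda(j,y))$.
> 2. Choose uniformly a set $G\subseteq\{0,1\}\times\Lambda_1$ of size at most $r$. Abort if $G=\{b\}\times G'$ for a bit $b$ and an accepted set $G'$ whose positions form a line.
> 3. Set each variable whose tag is in $G$ to 1 independently with probability $1/(2w)$. Set all other variables to 0. Claim the answer 0.

**Figure 2** Generating a negative query.

▶ **Lemma 12.** *Suppose the verifier is correct. The answer claimed by Negative is always right. If $|R|=r$, $|S|=w$, $R\cap S=\emptyset$ and $R$ is not a term, then Negative covers $(R,S)$ with probability $\Omega(w^{-r})$.*

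**Proof.** If a term were satisfied, its $r$ distinct tags would make up $G$. By (T1), the procedure would have aborted.

Let $G_R$ be the set of tags of $R$. It causes an abort only if the positions of $R$ form a line, $\chi$ is constant on the indices $\gamma$ that occur in $R$, and the shares of $R$ are accepted. Suppose the positions form a line. If two different indices occur, the second condition has probability at most $1/2$. Otherwise $R$ lies in one slot and its tuple is false, so the third condition has probability at most $1/2$.

Given $\lambda$ and $\chi$, we have $G=G_R$ with constant probability. If this happens without an abort, Step 3 covers $(R,S)$ with probability at least $(2w)^{-r}(1-1/(2w))^w\ge(2w)^{-r}/2$. ◀

### 5.2 Positive Queries

Set
$$B=\lfloor2w/g\rfloor,\qquad t=\lceil r\log_2B\rceil+2,$$
and let $W=|E|^h$ be the least power of $|E|$ that is at least $r^2w$. Note that $2\le B\le8rw/s$.

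We need a set of about $gr$ hashed assignments with two properties. Positions of one type should be able to check membership in it separately. Any single position of the other type should distinguish all its elements. This is the reason for using two subfields.

▶ **Lemma 13.** *For each $\tau$ there is an $F_\tau$-subspace $U_\tau\subseteq E^h$ such that the set $\mathcal U_\tau$ of polynomials of degree less than $r$ with coefficients in $U_\tau$ satisfies:*

1. *$gr/|E|^r\le|\mathcal U_\tau|\le gr$.*
2. *For any $r$-subset $J\subseteq P_\tau$, a polynomial $u$ of degree less than $r$ with coefficients in $E^h$ lies in $\mathcal U_\tau$ if and only if $u(j)\in U_\tau$ for all $j\in J$.*
3. *$u(j)\ne0$ for every nonzero $u\in\mathcal U_\tau$ and every $j\in P_{3-\tau}$.*

**Proof.** Property 2 holds for every $F_\tau$-subspace, by Lagrange interpolation over $F_\tau$.

Let $h'\ge0$ be the largest integer with $|F_\tau|^{rh'}\le gr$. Let $U_\tau$ be the $F_\tau$-span of independent uniform vectors $v_1,\dots,v_{h'}\in E^h$. The members of $\mathcal U_\tau$ are the sums $u=\sum_ia_iv_i$, where the $a_i$ are polynomials over $F_\tau$ of degree less than $r$.

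If some $a_i$ is nonzero and $j\in P_{3-\tau}$, then $a_i(j)\ne0$ by (2). So $u(j)$ is uniform in $E^h$. The probability that any of these values is zero is at most $r^2\cdot gr/W<1$. Fix a choice for which none is zero. Then property 3 holds and $|\mathcal U_\tau|=|F_\tau|^{rh'}$, which gives property 1. ◀

These subspaces do not depend on $\varphi$ or $m$. The procedure is given in Figure 3.

> **Positive**
>
> 1. Choose uniformly a block, called the *helper*, and let $\tau$ be its type. Choose a $t$-fold test $\lambda$.
> 2. Choose uniformly a pair of sets $Z_0\subseteq Z\subseteq\Lambda_t$ with $|Z|\le B$. Abort if some accepted set whose positions form a transversal of $P_\tau$ is contained in $Z$ but not in $Z_0$.
> 3. Choose independently and uniformly a matrix $H\in E^{h\times\ell}$, a polynomial $\zeta$ of degree less than $r$ with coefficients in $E^h$, and a map $\psi$ from $\mathcal U_\tau$ to the slots of type $3-\tau$.
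> 4. A variable of the helper with share $(j,y)$ is set to 0 if $\lambda(j,y)\in Z\setminus Z_0$, or if $\lambda(j,y)\in Z_0$ and $Hy-\zeta(j)\in U_\tau$. Otherwise it is set to 1.
> 5. A variable of type $3-\tau$ with share $(j,y)$ is set to 1 if there is $u\in\mathcal U_\tau$ such that $\psi(u)$ is its slot and $Hy=\zeta(j)+u(j)$.
> 6. Set all remaining variables to 0. Claim the answer 1.

**Figure 3** Generating a positive query.

We write $Hx^*$ for the polynomial obtained by applying $H$ to each coefficient of $x^*$. Then $(Hx^*)(j)=H(x^*(j))$.

▶ **Lemma 14.** *If the verifier is correct, the answer claimed by Positive is always right.*

**Proof.** Suppose there is no abort and no term in the helper is satisfied. Then each slot of the helper has a true variable that is set to 0. The positions of these variables form a transversal $J$ of $P_\tau$. Their labels lie in $Z$ and are accepted by (T1), so they lie in $Z_0$.

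By Step 4, the polynomial $u=Hx^*-\zeta$ takes values in $U_\tau$ on $J$. Lemma 13(2) gives $u\in\mathcal U_\tau$. By Step 5, the term of the slot $\psi(u)$ is satisfied. ◀

▶ **Lemma 15.** *Suppose the verifier is correct. If $R$ is a term and $S$ is a set of $w$ variables disjoint from $R$, then Positive covers $(R,S)$ with probability at least $w^{-r}B^{-O(B)}$.*

**Proof.** Let $R$ have type $3-\tau$. We follow the random choices in order.

*The helper.* At least half of the blocks of type $\tau$ contain at most $B$ variables of $S$. With probability at least $1/4$ the helper is such a block. Fix it, and let $S'$ be its intersection with $S$.

*The test.* By (T2) and (T3), with probability at least $1-(B^r+B)2^{-t}\ge1/2$ both of the following hold:

- No false tuple of shares from $S'$ is accepted.
- No false variable of $S'$ has the label of the true share at its position.

Fix such a test.

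*The label sets.* Step 2 has at most $(2|\Lambda_t|+1)^B=B^{O(B)}$ choices. Consider the one in which $Z$ is the set of labels of $S'$, and $Z_0$ is the set of labels of the true variables of $S'$.

An accepted subset of $Z$ is the label set of a tuple from $S'$. That tuple must be true, so the subset lies in $Z_0$ and there is no abort. The false variables of $S'$ have labels in $Z\setminus Z_0$, so they are set to 0.

*The hash.* For $u\in\mathcal U_\tau$, let $\mathcal E_u$ be the event that $\zeta=Hx^*-u$ and $\psi(u)$ is the slot of $R$. These events are disjoint, and each has probability $W^{-r}/(gr)$. By Lemma 13(1), their union has probability at least $(|E|W)^{-r}=\Omega(w^{-r})$.

Condition on one event $\mathcal E_u$. The matrix $H$ and the values $\psi(u')$ for $u'\ne u$ remain independent and uniform. A true variable of $S'$ has $Hx^*(j)-\zeta(j)=u(j)\in U_\tau$, so it is set to 0. The other blocks of type $\tau$ are entirely 0.

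It remains to consider type $3-\tau$. A variable of this type with share $(j,y)$ is 1 exactly when some $u'\in\mathcal U_\tau$ is mapped by $\psi$ to its slot and
$$H(y-x^*(j))=(u'-u)(j).\tag{3}$$

For a true variable the left side is zero, so Lemma 13(3) forces $u'=u$. Hence the true variables of this type that are set to 1 are exactly those of $R$.

For a false variable the left side of (3) is uniform in $E^h$. Summing over $u'=u$ and $u'\ne u$, the variable is 1 with probability at most
$$\frac1W+\frac{|\mathcal U_\tau|-1}{gr}\cdot\frac1W\le\frac2W\le\frac1{2w}.$$
So with conditional probability at least $1/2$, all of $S$ is 0. Multiplying the probabilities proves the lemma. ◀

### 5.3 The Reduction

Let $\mathcal D$ run Negative or Positive, each with probability $1/2$. Since $B\le8rw/s$ and $w\ge s$, we have $B^{O(B)}\le(2w/s)^{O(w/s)}$, and constant factors can be absorbed into this expression. Lemmas 12, 14 and 15 give the following.

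▶ **Corollary 16.** *There is $C=C(r,\delta,\kappa,\Delta)\ge1$ such that, for all $w\ge s\ge2r$ and every correct verifier, $\mathcal D$ always claims the right answer and has density at least $2w^{-r}(2w/s)^{-Cw/s}$. For fixed $s,w$ and any listed verifier, a sample takes time $n\cdot\mathrm{poly}(m)$.*

**Proof of Theorem 11.** Put $\delta=\epsilon/(3r)$. Take $\kappa,\Delta$ from Lemma 5 and $C$ from Corollary 16. These depend only on $r$ and $\epsilon$. Suppose that a decoder with the stated running time exists for some $w\ge s\ge2r$.

Given $\varphi$, do the following for every verifier listed by Lemma 10.

1. Draw $\lceil8d\ln n/\alpha\rceil=O(m)$ samples from $\mathcal D$, with their claimed answers.
2. Run the decoder on them, stopping it at its time bound.
3. If it outputs a term whose shares form a tuple, interpolate one such term. Accept if the resulting assignment satisfies $\varphi$.

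An unsatisfiable formula is never accepted. If $\varphi$ is satisfiable, some verifier is correct. For this verifier the claimed answers are those of $f$. By Lemma 3, the samples form an $(n,(w,r),\alpha)$-DCFF with probability $1-o(1)$. The decoder then returns $f$ with probability at least $2/3$, and any term of $f$ gives $x^*$. Two independent runs make the success probability exceed $2/3$.

Since $n=O(2^{m/r})$ and $r-\epsilon>1$, the total time is
$$2^{\delta m}n^{r-\epsilon}\mathrm{poly}(m)=2^{(1-2\delta)m}\mathrm{poly}(m).$$
This contradicts Lemma 5. ◀

## 6 Optimal Density and the Threshold

We now give up one power of $n$ to bring the density arbitrarily close to $\alpha^*$. The idea is to duplicate one variable of every term. A query that never sets both copies to 1 is certainly negative, and it can otherwise be almost independent across variables.

We use the following estimate. If $0<c\le1/2$, $\ln\ln s\ge1$ and $s\le w\le cs\ln s/\ln\ln s$, then $2w/s\le\ln s$, and so
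$$(2w/s)^{Cw/s}\le s^{Cc}.\tag{4}$$

▶ **Theorem 17.** *Assume SETH. For every $r\ge3$ and $0<\epsilon<1$ there is $c>0$ with the following property. Let $0<\xi<1$, let $s$ be large enough in terms of $r,\epsilon,\xi$, and let $s\le w\le cs\ln s/\ln\ln s$. For $\alpha=(1-\xi)\alpha^*(w,r)$, no generic $(s,w,r,\alpha)$-decoder runs in time $n^{r-1-\epsilon}\mathrm{poly}(|A|)$. This holds even if the terms are promised to be pairwise disjoint and of size exactly $r$.*

**Proof.** Apply Section 5 with term size $\rho=r-1$, with $\delta=\epsilon/(3\rho)$, and with $\kappa,\Delta$ from Lemma 5. Let $c=1/(2C)$. By Corollary 16 and (4), a correct verifier gives a distribution $\mathcal D$ whose density, for pairs with $|R|=\rho$, is at least
$$w^{-\rho}s^{-1/2}\ge w^{-r+1/2}.$$

For $i\in[\rho]$, let $V_i$ be the set of variables whose position lies in column $i$ of its grid. Every term has one variable in each $V_i$.

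Give each $x\in V_1$ a new *twin* variable $x'$. Let $f'$ be obtained from $f$ by adding to each term the twin of its variable in $V_1$. The terms of $f'$ are disjoint and have size $r$. A *unit* is a twin pair $\{x,x'\}$ or a single variable of $V_2\cup\dots\cup V_\rho$.

Let $q=r/(w+r)$ and $\eta=\xi/8$. The new distribution uses one of three rules.

**(a)** With probability $1-2\eta$, set the units independently. A single variable is 1 with probability $q$. A pair is $(1,0)$ with probability $q$, $(0,1)$ with probability $q$, and $(0,0)$ otherwise. Claim the answer 0.

**(b)** With probability $\eta$, sample from $\mathcal D$ and give each twin the value of its original. Keep the claimed answer.

**(c)** With probability $\eta$, choose $i\in\{2,\dots,\rho\}$ uniformly and set $V_i$ to 0. Activate each other unit independently with probability $1/(2w)$. Variables in active units receive independent uniform bits, and all others are 0. Claim the answer 0.

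With a correct verifier these answers are right for $f'$. For (a) this is because every term contains a twin pair, and for (c) because every term meets $V_i$.

Fix disjoint sets $R,S$ with $|R|=r$ and $|S|=w$. There are three cases.

*Case 1: $R$ contains no twin pair.* Under (a), each of the $r$ units that meet $R$ has the required values with probability $q$. Any other unit with one variable in $S$ does so with probability $1-q\ge\sqrt{1-2q}$. A pair inside $S$ does so with probability $1-2q$. Thus (a) covers $(R,S)$ with probability at least
$$q^r(1-2q)^{w/2}=\alpha^*\left(1-\frac{r^2}{w^2}\right)^{w/2}\ge\alpha^*\left(1-\frac{r^2}{2w}\right).$$

*Case 2: $R$ contains a twin pair and meets each of $V_2,\dots,V_\rho$.* Then $R$ consists of this pair and one variable from each of these sets. Replacing twins by their originals turns $R,S$ into disjoint sets of sizes $\rho$ and at most $w$. So (b) covers $(R,S)$ with probability at least $w^{-r+1/2}$.

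*Case 3: $R$ contains a twin pair and misses some $V_i$ with $i\ge2$.* Then $R$ meets at most $\rho$ units. Rule (c) chooses this $i$ with probability at least $1/\rho$. Each unit that meets $R$ then has the required values with probability at least $1/(8w)$. With probability at least $1/2$, no other unit that meets $S$ is active. So (c) covers $(R,S)$ with probability at least $(8w)^{-r+1}/(2\rho)$.

By (1), $\alpha^*\le(r/w)^r$. For large $s$, the bounds in Cases 2 and 3 therefore exceed $\alpha^*/\eta$. The mixture has density at least $(1-\xi/2)\alpha^*$. By Lemma 3 with $\xi/2$, a list of $O(m)$ samples is a DCFF of density $(1-\xi)\alpha^*$ with probability $1-o(1)$.

Now run the reduction of Section 5.3, deleting the twin from an output term before interpolating. The number of variables is $O(2^{m/\rho})$. A decoder with time $n^{\rho-\epsilon}\mathrm{poly}(|A|)$ would decide $\varphi$ in time $2^{(1-2\delta)m}\mathrm{poly}(m)$, contradicting Lemma 5. ◀

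Combining the three theorems gives our main result.

▶ **Theorem 18.** *Fix $\epsilon,\xi\in(0,1)$ and one of the following two settings:*

- *$r\ge2$, $\alpha=w^{-r-\xi}$ and $\theta=r$;*
- *$r\ge3$, $\alpha=(1-\xi)\alpha^*(w,r)$ and $\theta=r-1$.*

*There is $c>0$ such that for all sufficiently large $s$:*

1. *If SETH holds and $s\le w\le cs\ln s/\ln\ln s$, then no generic $(s,w,r,\alpha)$-decoder runs in time $n^{\theta-\epsilon}\mathrm{poly}(|A|)$.*
2. *If $1\le k\le r$ and $w\ge(r-k+1)s\ln s$, then a deterministic generic $(s,w,r,\alpha)$-decoder runs in time $O(n^k|A|^2)$ and tolerates fewer than $\alpha|A|/2$ incorrect answers. In particular, $w\ge rs\ln s$ gives time $O(n|A|^2)$.*

**Proof.** In the first setting, part 1 follows from Theorem 11 and (4) with $c=\xi/(2C)$. In the second setting it is Theorem 17.

For part 2, by (1) both settings have $\alpha\ge w^{-r-\xi}$ when $s$ is large. Put $K=w/s$. Theorem 7 applies if $K\ge k$ and
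$$K-(r+\xi)\ln K\ge(r-k+\xi)\ln s+k+\ln2.$$
The left side increases for $K>r+1$. Since $\xi<1$, both conditions hold for all $K\ge(r-k+1)\ln s$ once $s$ is large. ◀
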